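\documentclass[aps,pre,floatfix,12pt]{revtex4-1}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Least possible overshoot of the probability of random events followed by a refractory period: exact results for renewal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\begin{center}
\textbf{Abstract}
\end{center}
\noindent When random events are separated by an absolute refractory period, the event probability following an event typically overshoots its mean value and then oscillates. We find how far the highest peak can be lowered by changing the recovery from refractoriness. For independent, identically distributed intervals, with $n$ dead steps after each event and a conditional event probability of at most $p$ per step, we obtain the exact minimum of the peak at every attainable mean rate. It is attained by the Bernoulli scheme with a suitably randomized refractory period. The overshoot can be removed if and only if the mean event probability does not exceed $\max_{0\le x\le p}x(1-x)^n$. We also solve the problem in continuous time, with dead time $\tau_{ref}$ and hazard at most $\nu_0$. For $\nu_0\tau_{ref}>1$ the threshold rate is $1/(e\tau_{ref})$, and at a small relative distance $\delta$ above it the least relative overshoot is of order $\exp(-\pi/\sqrt{2\delta})$. For $\nu_0\tau_{ref}<1$ the onset follows a power law with a continuously varying exponent.
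\end{abstract}

\maketitle

\noindent \textbf{1. Introduction}

\bigskip

\noindent A neuron that has emitted a spike, or a detector that has registered a particle, stays silent for some time. This memory shapes the event probability at later moments, known as the renewal density or the autocorrelogram \cite{Cox,Perkel}. Paraskevov and Minkin \cite{PM} computed it exactly for the Bernoulli scheme with event probability $p$ and a fixed refractory period of $n$ steps. The result is a damped oscillation, whose first peak is $1+np$ times the asymptotic level. They also suggested that redrawing the refractory period at random after each event would blur the oscillation. Deger et al. \cite{Deger} developed the equations for a prescribed random dead time and found that the transients persist for the gamma distributions they examined. This raises the question of how low the peak can be made when the distribution is ours to choose.

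The closest results known to us concern a response that is exactly flat after the dead time $\tau_{ref}$. Costin and Lebowitz \cite{CL} proved that a renewal process with this property and mean rate $\nu$ exists if and only if $\nu\tau_{ref}\le1/e$. It is the output of the paralyzable counter \cite{Muller}. Its lattice version is Shearer's process, which exists up to the density $n^n/(n+1)^{n+1}$ \cite{Shearer,LSS,HT}. These results do not say whether a response of some other shape can stay below its mean level at higher rates, or how high the peak must otherwise be. The usual variance condition for point processes \cite{CL,KLS} forces an overshoot only at $\nu\tau_{ref}>1/2$.

In this paper, we determine the exact trade-off between the peak and the mean rate over all renewal models with a given dead time and a given upper bound on the hazard. The answer is expressed through the polynomial of \cite{PM} taken at a negative argument. The optimal models form a one-parameter family that connects the paralyzable counter to the model of \cite{PM}. From this solution we obtain the threshold rate above which an overshoot is unavoidable and, in continuous time, the exact asymptotic law of its onset.

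\bigskip

\noindent \textbf{2. Model description and problem statement}

\bigskip

\noindent Following \cite{PM}, we call the events spikes and divide time into steps $\triangle t$. Fix an integer $n\ge1$ and a number $0<p\le1$, denoted there by $n_{ref}$ and $p_s$. The intervals between spikes are independent copies of an integer random variable $X$ with finite mean $\mu$. Put $Q_j=\Pr(X>j)$ for $j\ge0$ and $f_j=Q_{j-1}-Q_j$ for $j\ge1$, so that $\mu=\sum_jQ_j$. All sequences are set to zero at negative indices. We call the interval law \emph{admissible} if
\begin{equation}
Q_0=\dots=Q_n=1,\qquad Q_j\ge(1-p)Q_{j-1}\quad(j\ge1).\label{adm}
\end{equation}
Thus a spike is impossible for $n$ steps, and afterwards its conditional probability per step, the hazard, is at most $p$. This class contains (i) the model of \cite{PM}, (ii) that model with any relative refractory period added, and (iii) that model with a refractory period $R\ge n$ of finite mean, redrawn independently after every spike. At $p=1$ the second condition in (\ref{adm}) is void.

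Summing that condition along the tail gives, for every $j\ge0$,
\begin{equation}
p\mu\ge Q_j+p\sum_{i=0}^{j-1}Q_i,\label{tail}
\end{equation}
with equality if and only if $Q_{j+i}=(1-p)^iQ_j$ for all $i\ge1$.

Let a spike occur at step $-n$, and let $P_k$ be the probability of a spike at step $k\ge1$. For a fixed refractory period this is the initial condition of \cite{PM}. Clearly $P_k\le p$. The time average of $P_k$ is $\bar p=1/\mu$, which is also its limit unless the law is periodic. By (\ref{tail}) with $j=n$, one has $\bar p\le p/(1+np)$.

It is convenient to count time from the initial spike, setting $u_0=1$, $u_1=\dots=u_n=0$, and $u_{n+k}=P_k$. Conditioning on the first and on the last spike, respectively, one gets
\begin{equation}
u_j=\sum_{i=1}^{j}f_iu_{j-i}\quad(j\ge1),\qquad \sum_{i=0}^{j}u_iQ_{j-i}=1\quad(j\ge0).\label{ren}
\end{equation}

The problem is to minimize the peak $\sup_kP_k$ over all admissible laws with a given $\bar p$. We call $\sup_kP_k/\bar p-1$ the \emph{relative overshoot}. We first solve the inverse problem of finding the shortest mean interval compatible with a ceiling $P_k\le c$, where $0<c\le p$.

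\bigskip

\noindent \textbf{3. Derivation of the exact bound}

\bigskip

\noindent For $p<1$, the explicit formula of \cite{PM} can be written as $P_k=p(1-p)^{k-1}\Pi_{k-1}(q)$, where $q=p(1-p)^{-n-1}$ and
\[
\Pi_j(q)=\sum_{i=0}^{\lfloor j/(n+1)\rfloor}\binom{j-in}{i}q^i .
\]
This is the partition function of hard rods on a lattice. We need its values $G_j=\Pi_j(-c)$, which also underlie Shearer's construction \cite{Shearer,HT}. By Pascal's rule,
\begin{equation}
G_0=1,\qquad G_j=G_{j-1}-cG_{j-n-1}\quad(j\ge1).\label{G}
\end{equation}
Define the switching step
\begin{equation}
K=K(c)=\min\{j\ge n:\ cG_{j-n}\ge pG_j\},\label{K}
\end{equation}
with $K=\infty$ if there is no such $j$. For $1\le j\le K$, Eqs. (\ref{G}) and (\ref{K}) give $G_j>(1-p)G_{j-1}$. Hence $G_j$ is positive and nonincreasing up to step $K$, and the numbers $B_j=G_j-(1-p)G_{j-1}$ satisfy
\begin{equation}
B_0=1,\qquad 0<B_j\le p\quad(1\le j\le K).\label{B}
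\end{equation}

Our candidate for the optimal law is
\begin{equation}
Q^*_j=\begin{cases}G_j,& j\le K,\\ G_K(1-p)^{j-K},& j>K.\end{cases}\label{opt}
\end{equation}
Its interval probabilities obey the closed recurrence
\begin{equation}
f^*_j=\min\{cQ^*_{j-n-1},\ pQ^*_{j-1}\}\quad(j\ge1).\label{min}
\end{equation}
Indeed, for $j\le K+1$ this follows from (\ref{G}) and (\ref{K}). For larger $j$, the second entry remains the minimum by induction, because
\[
f^*_{j}=(1-p)f^*_{j-1}\le(1-p)cQ^*_{j-n-2}\le cQ^*_{j-n-1}.
\]
For $j>n$, both entries in (\ref{min}) are at least $cQ^*_{j-1}$, so $Q^*_j\le(1-c)^{j-n}$. The law (\ref{opt}) therefore has a finite mean and is admissible.

It also respects the ceiling. Inserting (\ref{min}) into (\ref{ren}), we get for $j>n$
\[
u^*_j\le c\sum_{i=n+1}^{j}Q^*_{i-n-1}u^*_{j-i}=c,
\]
with equality for $n<j\le K$. Moreover, $P^*_1=f^*_{n+1}=c$, so its peak is exactly $c$.

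Denote the mean of (\ref{opt}) by $M(c)$. If $K=\infty$, summing $f_j^*=cQ^*_{j-n-1}$ gives $cM=1$. If $K<\infty$, then $M=\sum_{j<K}G_j+G_K/p$, and summing (\ref{G}) gives $c\sum_{j<K}G_j=1-G_{K+n}$. Thus
\begin{equation}
M(c)=\frac{1+\Omega(c)}{c},\qquad
\Omega(c)=\begin{cases}0,&K=\infty,\\ (c/p)\,G_K-G_{K+n},&K<\infty.\end{cases}\label{M}
\end{equation}

It remains to show that no admissible law does better. If $P_k\le c$ for all $k$, the second equation in (\ref{ren}) gives $1\le Q_j+c\mu$. Hence $\mu\ge1/c$, which settles the case $K=\infty$.

For $K<\infty$ an argument is needed, since a law that postpones some first spikes also produces fewer early second spikes, and so leaves more room under the ceiling later. Take any admissible law and use formal generating functions. Eqs. (\ref{ren}) and (\ref{G}) state that
\[
Q(z)u(z)=\frac1{1-z}=G(z)v(z),\qquad v(z)=1+\frac{cz^{n+1}}{1-z}.
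\]
Consequently,
\[
\frac{Q(z)-G(z)}{1-z}=Q(z)G(z)\,[v(z)-u(z)]=Q(z)G(z)\sum_{k\ge1}(c-P_k)z^{n+k}.
\]
Multiply both sides by $1-(1-p)z$. On the right, $G(z)$ becomes $B(z)$. On the left, $1/(1-z)$ becomes $1+p(z+z^2+\dots)$. Comparing the coefficients of $z^K$, we obtain the identity
\begin{equation}
Q_K+p\sum_{j=0}^{K-1}Q_j=pM(c)+\sum_{k=1}^{K-n}(c-P_k)\,w_{K-n-k},\qquad w_j=\sum_{i=0}^{j}B_iQ_{j-i}.\label{key}
\end{equation}
The weights depend on the unknown law, but (\ref{B}) and (\ref{tail}) give
\begin{equation}
0<w_j\le p\mu\quad(0\le j\le K).\label{w}
\end{equation}

By (\ref{tail}), the left side of (\ref{key}) is at most $p\mu$. So if $P_k\le c$ for $k\le K-n$, then $\mu\ge M(c)$. Equality forces $P_k=c$ for these $k$, whence $Q_j=G_j$ for $j\le K$ by (\ref{ren}). It also forces equality in (\ref{tail}) at $j=K$, so that $Q=Q^*$. We have proved the following.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $0<c\le p$. Every admissible law with $\sup_kP_k\le c$ satisfies
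\[
\bar p\le \frac{c}{1+\Omega(c)}.
\]
The law (\ref{opt}) attains this bound and has peak $c$. If $K<\infty$, it is the only law attaining the bound, and the bound needs the ceiling only at the steps $k\le K-n$.}
\medskip

The optimum can be realized within the Bernoulli scheme, with the same $p$. Suppose that $X$ is a random refractory period $R$ plus an independent geometric waiting time with parameter $p$. Then
\[
Q_j-(1-p)Q_{j-1}=p\Pr(R\ge j)\quad(j\ge1),
\]
and this relation determines $Q$. So (\ref{opt}) is obtained by choosing
\begin{equation}
\Pr(R\ge j)=B_j/p\quad(1\le j\le K),\qquad R\le K.\label{R}
\end{equation}
This is a valid distribution with $R\ge n$. Indeed, $B_1=\dots=B_n=p$, and $B_j-B_{j+1}=cB_{j-n}\ge0$ for $1\le j<K$. If $K=\infty$, then also $B_j\le G_j\to0$.

At $c=p$ one has $K=n$ and $\Omega=np$, which is the model of \cite{PM}. As $c$ decreases, the first peak of that model is replaced by a plateau $P_1=\dots=P_{K-n}=c$.

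\bigskip

\noindent \textbf{4. Threshold for the overshoot}

\bigskip

\noindent Define the critical probability
\begin{equation}
\bar p_c=\max_{0\le x\le p}x(1-x)^n=
\begin{cases}p(1-p)^n,&p\le1/(n+1),\\ n^n/(n+1)^{n+1},&p\ge1/(n+1).\end{cases}\label{pc}
\end{equation}
We first check that $K=\infty$ if and only if $c\le\bar p_c$. The ratio argument is the standard one for Shearer's process \cite{LSS,HT}. The numbers $r_j=1-G_j/G_{j-1}$ vanish for $1\le j\le n$ and satisfy
\begin{equation}
r_j\prod_{i=j-n}^{j-1}(1-r_i)=c\quad(n<j\le K+1).\label{r}
\end{equation}
By (\ref{K}), $K+1$ is the first index with $r_j\ge p$.

If $c\le\bar p_c$, choose $0<x\le p$ with $x(1-x)^n=c$. Induction in (\ref{r}) gives $r_j<x$ for all $j$, so $K=\infty$. Conversely, (\ref{r}) gives $r_{j+1}/r_j=(1-r_{j-n})/(1-r_j)$ for $n<j\le K$, so $r_j$ is nondecreasing by induction. If $K=\infty$, it has a limit $x\le p$, and $c=x(1-x)^n\le\bar p_c$. The monotonicity also shows that the optimal hazard is nondecreasing, as for an ordinary relative refractory period.

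Next, $\Omega(c)>0$ for $c>\bar p_c$. To see this, write
\[
\Omega(c)=cM(c)-1=\sum_{j\ge1}\bigl(cQ^*_{j-n-1}-f^*_j\bigr).
\]
All terms are nonnegative by (\ref{min}), and the term with $j=K+n+1$ equals $G_K[c-p(1-p)^n]>0$.

The function $M(c)$ is continuous, by the recurrence (\ref{min}) and the bound $Q^*_j\le(1-c)^{j-n}$. It is also strictly decreasing. Indeed, let $c<c'$. If $K(c')=\infty$, then $M(c)\ge1/c>M(c')$. Otherwise, the law (\ref{opt}) for $c$ obeys the ceiling $c'$ and differs from the unique optimum for $c'$. Hence $M$ maps $(0,p]$ one-to-one onto $[n+1/p,\infty)$, and Theorem 1 can be inverted.

Finally, take any admissible law with $\bar p>\bar p_c$ and apply (\ref{key}) with $c=\bar p$. Together with (\ref{tail}), it gives
\[
\sum_{k=1}^{K-n}(P_k-\bar p)\,w_{K-n-k}\ge p\,[M(\bar p)-\mu]=p\mu\,\Omega(\bar p).
\]
By (\ref{w}), this bounds the area of the overshoot from below. We arrive at the solution of the problem stated in Section 2.

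\medskip
\noindent\textbf{Theorem 2.} \emph{Let $0<\bar p\le p/(1+np)$. Among admissible laws with mean event probability $\bar p$, the least peak is the unique root $c\in(0,p]$ of $M(c)=1/\bar p$, and the least relative overshoot is $\Omega(c)$. It vanishes if and only if $\bar p\le\bar p_c$. If $\bar p>\bar p_c$, every such law also satisfies}
\begin{equation}
\sum_{k=1}^{K(\bar p)-n}\max\{P_k-\bar p,0\}\ge\Omega(\bar p)>0.\label{area}
\end{equation}

\medskip
Let us apply these formulas to the two examples of \cite{PM}, where $\triangle t=0.01$ ms.

In the first example, $n=200$ and $p=0.1$. The fixed refractory period gives the peak $0.1$ and the mean rate 476 Hz. For $c=0.05$ we get $K=210$ and $M=212.75$, so the peak can be halved while keeping 470 Hz. For $c=0.01$ we get $K=290$ and $M=250.95$, or 398 Hz. Removing the overshoot altogether requires lowering the rate to about 183 Hz.

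In the second example, $n=500$ and $p=0.01$, and the rate must be lowered from 167 Hz to about 73.5 Hz. No admissible law improves any of these trade-offs.

\bigskip

\noindent \textbf{5. Renewal processes in continuous time}

\bigskip

\noindent We now measure time in units of $\tau_{ref}$ and put $a=\nu_0\tau_{ref}$, where $\nu_0$ is the largest allowed hazard. A law is admissible if $X\ge1$ has a finite mean $\mu=1/\nu$ and a density $f\le aQ$, where $Q(t)=\Pr(X>t)$. We allow $a=\infty$, meaning no restriction on the hazard, and then read $1/a$ as zero. Functions of time vanish at $t<0$, and inequalities between densities hold almost everywhere.

The renewal density $h$ satisfies
\begin{equation}
h=f+f*h,\qquad Q+Q*h=1,\label{cren}
\end{equation}
where $*$ denotes convolution. In particular, $h\le a$. The peak is now the essential supremum of $h$. The analogue of (\ref{tail}) is
\begin{equation}
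\mu\ge\int_0^tQ(y)\,dy+Q(t)/a.\label{ctail}
\end{equation}

For a finite ceiling $0<c\le a$, put
\begin{equation}
G(t)=\sum_{0\le i\le t}\frac{(-c)^i(t-i)^i}{i!},\qquad B(t)=G(t)-\frac ca\,G(t-1).\label{cG}
\end{equation}
For almost all $t>0$ one has $G'(t)=-cG(t-1)$ and $B=G+G'/a$. The function $B$ equals 1 on $[0,1)$. On $[1,\infty)$ it is continuous, starts from $1-c/a$, and obeys $B'(t)=-cB(t-1)$.

Let $L$ be the first zero of $B$ in $[1,\infty)$, with $L=\infty$ if there is none. On $[0,L)$ both $B$ and $G$ are positive. For finite $a$, the positivity of $G$ follows from $(e^{at}G)'=ae^{at}B$.

The candidate law is $Q^*=G$ on $[0,L]$, continued by $G(L)e^{-a(t-L)}$ for $t>L$ (by zero if $a=\infty$). For $t>1$ its hazard lies between $c$ and $a$, so it is admissible and $Q^*(t)\le e^{-c(t-1)}$. Before time $L$ we have $f^*(t)=cQ^*(t-1)$. After time $L$, the equality $B(L)=0$ gives
\[
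f^*(t)=cG(L-1)e^{-a(t-L)}\le cQ^*(t-1).
\]
Hence (\ref{cren}) yields $h^*\le c$. Since $h^*\ge f^*$ and $f^*(1+)=c$, the peak equals $c$.

As in Section 3, the mean is $M(c)=[1+\Omega(c)]/c$, with $\Omega=0$ for $L=\infty$. For finite $L$, we have $M=\int_0^LG+G(L)/a$ and $c\int_0^LG=1-G(L+1)$, so
\begin{equation}
\Omega(c)=-B(L+1)=c\int_{L-1}^{L}B(t)\,dt>0.\label{cOm}
\end{equation}

For the lower bound, take any admissible law with $h\le c$. Eq. (\ref{cren}) gives $\mu\ge1/c$, which suffices if $L=\infty$. Let $L<\infty$, and let $v(t)$ equal $c$ for $t>1$ and zero otherwise. Then $G+G*v=1$. Convolving this equation with $Q$, convolving $Q+Q*h=1$ with $G$, and subtracting, we find
\[
1*(Q-G)=Q*G*(v-h).
\]
Apply $1+a^{-1}d/dt$. Both resulting sides are continuous, and at $t=L$ we get
\begin{equation}
\int_0^LQ(t)\,dt+\frac{Q(L)}a=M(c)+\int_1^L[c-h(t)]\,w(L-t)\,dt,\qquad w=Q/a+Q*B.\label{ckey}
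\end{equation}
Since $w>0$ on $(0,L)$, Eq. (\ref{ctail}) gives $\mu\ge M(c)$. Equality forces $h=c$ on $(1,L)$ and equality in (\ref{ctail}) at $t=L$, that is, $Q=Q^*$.

Next, $L=\infty$ if and only if $c\le\nu_c$, where
\begin{equation}
\nu_c=\max_{0\le x\le a}xe^{-x}=\begin{cases}ae^{-a},&a\le1,\\ 1/e,&a\ge1.\end{cases}\label{nuc}
\end{equation}
We use the classical argument for delay equations \cite{GL}. While $G>0$, the function $r=-G'/G$ vanishes on $[0,1)$ and obeys $r(t)=c\exp\int_{t-1}^tr$ for $t\ge1$.

Suppose that $c=xe^{-x}$ with $x\le a$. Then $r(1)=c<x$, and at a first moment with $r(t)=x$ we would have $r(t)<ce^x=x$. So $r<x$ throughout, $G$ never vanishes, and $B=G(1-r/a)>0$.

Conversely, let $L=\infty$. Then $r<a$, and for $t\ge1$
\[
G(t)\ge G(t)-G(t+\tfrac12)\ge\tfrac c2\,G(t-\tfrac12).
\]
Applying this twice gives $r(t)\le4/c$ for $t\ge3/2$. Thus $x=\liminf_{t\to\infty}r(t)$ is finite and satisfies $ce^x\le x\le a$, whence $c\le\nu_c$.

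Finally, $B$ is positive before $L$ and strictly decreasing on $[1,L+1]$. Therefore $L$ depends continuously on $c$, with $L\to\infty$ as $c\downarrow\nu_c$, and $M$ is continuous by dominated convergence. It is strictly decreasing for the same reason as in Section 4. Its values extend down to $M(a)=1+1/a$ for finite $a$. For $a=\infty$ and $c\ge1$, one has $L=1+1/c$ and $M=1+1/(2c)$. This proves the continuous version of our result.

\medskip
\noindent\textbf{Theorem 3.} \emph{Let $0<\nu\le a/(1+a)$, or $0<\nu<1$ if $a=\infty$. Among admissible laws with mean rate $\nu$, the least peak of the renewal density is the unique root $c$ of $\nu=c/[1+\Omega(c)]$, and the least relative overshoot is $\Omega_{\min}(\nu)=\Omega(c)$. It vanishes if and only if $\nu\le\nu_c$. For $\nu>\nu_c$ it is given by (\ref{cOm}), and the optimal law is unique.}
\medskip

For $c\le\nu_c$, the law $Q^*$ is that of Costin and Lebowitz \cite{CL}. Theorem 3 shows that, for renewal processes, their constant $1/e$ limits not only the flat response but every response without overshoot.

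The table below gives several values for $a=\infty$, which are lower bounds for every $a$. The last row is the relative overshoot $\nu/(1-\nu)$ of the Poisson process with a fixed dead time, tuned to the same mean rate.
\begin{center}
\begin{tabular}{l|ccccc}
mean rate $\nu\tau_{ref}$ & $1/e$ & 0.481 & 0.549 & $2/3$ & 0.9\\ \hline
least peak $c$ & $1/e$ & $1/2$ & $5/8$ & 1 & $9/2$\\
least relative overshoot & 0 & 0.041 & 0.138 & $1/2$ & 4\\
fixed dead time & \ 0.582\ & \ 0.925\ & \ 1.218\ & \ 2\ & \ 9\
\end{tabular}
\end{center}

\bigskip

\noindent \textbf{6. Onset of the overshoot}

\bigskip

\noindent Fix $a$, put $c=(1+\varepsilon)\nu_c$, and let $\varepsilon\downarrow0$, so that $L\to\infty$. The Laplace transform of $G$ is $1/(s+ce^{-s})$. Its poles are at $s=-\lambda$, where $\lambda=ce^{\lambda}$.

At $c=\nu_c$, the real roots are $\alpha=\min\{a,1\}$ and $\beta\ge1$, and they merge into a double root if $a\ge1$. A nonreal root $\lambda=x+iy$ satisfies $ce^x=y/\sin y>1$ and $ce^x=|\lambda|>x$. The first inequality excludes $x\le\alpha$, and the second excludes $\alpha\le x\le\beta$.

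Since $|\lambda|=ce^x$, the roots with real part bounded from above lie in a bounded set. By Rouch\'e's theorem, there is thus a $\kappa>\beta$ such that, for small $\varepsilon$, the half-plane $\mathrm{Re}\,\lambda\le\kappa$ contains exactly two roots $\lambda_1,\lambda_2$, which tend to $\alpha,\beta$. They are distinct for $\varepsilon>0$.

The difference $1/(s+ce^{-s})-1/s$ is $O(|s|^{-2})$ at infinity in vertical strips. Its inversion contour can therefore be shifted to $\mathrm{Re}\,s=-\kappa$. Substituting the result into (\ref{cG}), we get
\begin{equation}
B(t)=\sum_{j=1,2}\frac{1-\lambda_j/a}{1-\lambda_j}\,e^{-\lambda_jt}+O(e^{-\kappa t}),\label{two}
\end{equation}
uniformly in $t\ge1$ and small $\varepsilon>0$. There are three cases.

First, let $a<1$. Then $\lambda_1=a+a\varepsilon/(1-a)+O(\varepsilon^2)$ and $\lambda_2=\beta+O(\varepsilon)$. The first coefficient in (\ref{two}) is $-C_1$, with $C_1\sim\varepsilon/(1-a)^2$. The second tends to
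\[
C=\frac{\beta-a}{a(\beta-1)}.
\]
The equation $B(L)=0$ gives $C_1e^{-\lambda_1L}\sim Ce^{-\lambda_2L}$. Hence
\[
\Omega=-B(L+1)\sim(e^{-a}-e^{-\beta})\,Ce^{-\lambda_2L}\sim(e^{-a}-e^{-\beta})\,C\,(C_1/C)^{\beta/(\beta-a)},
\]
where $\varepsilon\ln\varepsilon\to0$ has been used in the last step.

In the other two cases the roots are $\lambda_{1,2}=x\pm i\omega$, with $x=\omega\cot\omega$ and $c=\omega e^{-x}/\sin\omega$. Therefore
\begin{equation}
x=1-\omega^2/3+O(\omega^4),\qquad \varepsilon=\omega^2/2+O(\omega^4),\label{om}
\end{equation}
and $1/\omega=1/\sqrt{2\varepsilon}+o(1)$.

Second, let $1<a\le\infty$. The coefficient belonging to $x+i\omega$ in (\ref{two}) is
\[
\frac1a+\frac{1-1/a}{1-x-i\omega}=\Bigl(1-\frac1a\Bigr)\Bigl[\frac i\omega+d+O(\omega)\Bigr],\qquad d=\frac13+\frac1{a-1}.
\]
Thus
\[
B(t)=e^{-xt}\bigl[\rho\sin(\omega t+\phi)+O(e^{-(\kappa-1)t})\bigr],
\]
where $\rho\sim2(1-1/a)/\omega$ and $\phi=\omega d+O(\omega^2)$. The bracket is negative at $\omega t+\phi=3\pi/2$, so $\omega L+\phi<3\pi/2$. Since $L\to\infty$, the equation $B(L)=0$ gives $\sin(\omega L+\phi)=o(\omega)$, while $\omega L+\phi=o(\omega)$ is impossible. It follows that $L=\pi/\omega-d+o(1)$. As $(1-x)L\to0$,
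\[
\Omega\sim\rho\,\omega\,e^{-L-1}\sim2(1-1/a)\,e^{d-1-\pi/\omega}.
\]

Third, let $a=1$. Both coefficients in (\ref{two}) equal 1, so
\[
B(t)=e^{-xt}\bigl[2\cos\omega t+O(e^{-(\kappa-1)t})\bigr].
\]
The bracket is negative at $\omega t=\pi$, and $\cos\omega L\to0$. Hence $\omega L\to\pi/2$. The error term at $t=L$ is then $o(\omega)$, which gives $L=\pi/(2\omega)+o(1)$ and $\Omega\sim2\omega\,e^{-1-\pi/(2\omega)}$.

To pass from the ceiling to the mean rate, write $\nu=(1+\delta)\nu_c$. Then $1+\delta=(1+\varepsilon)/(1+\Omega)$, so $\delta=\varepsilon+O(\Omega)$. We have found that $\Omega=o(\varepsilon)$ for $a<1$ and $\Omega=O(\varepsilon^2)$ for $a\ge1$. So $\varepsilon$ may be replaced by $\delta$ in all three asymptotic formulas.

\medskip
\noindent\textbf{Theorem 4.} \emph{For fixed $a$ and $\nu=(1+\delta)\nu_c$, as $\delta\downarrow0$,
\begin{equation}
\Omega_{\min}(\nu)\sim
\begin{cases}
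\displaystyle(e^{-a}-e^{-\beta})\,C\left[\frac{\delta}{(1-a)^2C}\right]^{\beta/(\beta-a)},&a<1,\\[3mm]
\displaystyle\frac{2\sqrt{2\delta}}{e}\exp\Bigl(-\frac{\pi}{2\sqrt{2\delta}}\Bigr),&a=1,\\[3mm]
\displaystyle2\Bigl(1-\frac1a\Bigr)\exp\Bigl(\frac1{a-1}-\frac23-\frac{\pi}{\sqrt{2\delta}}\Bigr),&1<a\le\infty.
\end{cases}\label{onset}
\end{equation}
In the first line, $\beta>1$ is the root of $\beta e^{-\beta}=ae^{-a}$, and $C=(\beta-a)/[a(\beta-1)]$.}
\medskip

The essential singularity at $a\ge1$ comes from two real roots merging into a complex pair. This mechanism is familiar from the theory of fronts with a cutoff \cite{BD}.

\bigskip

\noindent \textbf{7. Discussion}

\bigskip

\noindent The results have a direct meaning for counters. The model of \cite{PM} is the nonparalyzable counter, which has the largest rate among admissible laws. The paralyzable counter registers an input only if the preceding $n$ steps contained no input, so that $P_k=p(1-p)^n$ for all $k$. Theorem 2 shows that, for $p\le1/(n+1)$, no admissible law without overshoot has a higher rate than this counter. The distributions (\ref{R}) give the best compromises between a low peak and a high rate.

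For spike trains, the bounds with $p=1$ or $a=\infty$ involve only the mean rate and the absolute refractory period. A stationary train whose true autocorrelogram violates them cannot be a renewal process, whatever its relative refractory period. Eq. (\ref{area}) adds that the overshoot carries a definite number of extra spikes and occurs within a definite time.

The common interval law is an essential assumption. Besides redrawing the refractory period after each event, Ref. \cite{PM} mentions populations in which it differs from neuron to neuron. Such a population can exceed our threshold. Take $n=1$ and $p=1$, so that $\bar p_c=1/4$.

Let four fifths of the neurons have $Q_j=\binom{j+2}{2}3^{-j}$, that is, $Q(z)=(1-z/3)^{-3}$. Eq. (\ref{ren}) gives them $P_1=1/3$ and $P_k=8/27$ for $k\ge2$. Let the remaining fifth be paralyzable counters with two dead steps and input probability $1/3$. On the same time axis, they have $P_1=0$ and $P_k=4/27$ for $k\ge2$. Both laws are admissible, and the population average equals $4/15>1/4$ at every step $k\ge1$.

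We do not determine the threshold for such mixtures, or for processes with dependent intervals, where the question is related to the realizability problem of \cite{KLS}. Also, our optimization concerns the highest peak. The optimal law may still produce dips and further oscillations after its plateau, and their damping has not been optimized.

\bigskip

\noindent \textbf{8. Conclusion}

\bigskip

\noindent For renewal processes with a given absolute refractory period and a given bound on the hazard, we have found how far the overshoot of the event probability can be reduced. The results are (i) the exact trade-off (\ref{M}) between the peak and the mean rate, with its continuous version (\ref{cOm}), (ii) the distribution (\ref{R}) of the refractory period that attains it in the Bernoulli scheme, (iii) the thresholds (\ref{pc}) and (\ref{nuc}), above which an overshoot is unavoidable, and (iv) the onset law (\ref{onset}) in continuous time. In particular, no renewal model avoids an overshoot if its absolute refractory period occupies more than the fraction $1/e$ of the mean interval in continuous time.

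\end{document}
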